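# A short proof of the regret bound for causal contextual bandits with one-shot data integration

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the regret bound of Subramanian and Ravindran (2024) for CoBA, a contextual bandit algorithm that uses a causal graph to combine logged data with one batch of targeted experiments. The original proof first bounds the number of samples available for each conditional distribution, and then bounds the estimation error. We show that the first stage is unnecessary. Once the estimator's denominator is cleared, one exponential moment accounts for the random sample size, the prior, and the dependence of the experiments on the log. The resulting bound has explicit constants, has no correction term in its denominator, and holds for every rule for choosing the experiments. The same calculation also gives soundness.

**KEYWORDS**

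causal contextual bandits, simple regret, logged data, targeted interventions, concentration inequalities

## 1 Introduction

Choosing a treatment for a patient or a product variant for a user requires a rule that maps contexts to actions. Contextual bandits model the task of learning such a rule (Lattimore and Szepesvári, 2020). When experiments are expensive, the learner should also use what it already has, such as past records and knowledge of which variables influence which.

Subramanian and Ravindran (2024), abbreviated SR24 below, study a learner that holds a causal graph and a log, and may buy one batch of experiments within a budget $B$. Their main result (Theorem 3.1 there) states that, with probability at least $1-\delta$, their algorithm CoBA satisfies

$$
\mathit{Regret}\in O\left(\sqrt{\frac{M_{\mathcal C}}{mB-\epsilon}\,\ln\frac{M_XM_{\mathcal C}}{\delta}}\right),
\qquad
\epsilon\in O\left(\sqrt{B\ln\frac{M_XM_{PA_Y}M_{\mathcal C}}{\delta}}\right).
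\tag{1}
$$

Here $M_X$, $M_{\mathcal C}$ and $M_{PA_Y}$ count the actions, the contexts and the values of the reward's context parents. The quantity $m$ is the smallest action probability of the logging policy, and $\epsilon\ge 0$. The log has at least $\alpha B$ records for a constant $\alpha>0$.

This paper proves Equation 1, with $\epsilon=0$, by a more direct argument.

### 1.1 Motivating examples

Two examples show why it helps to avoid counting samples.

First, suppose that contexts and logged actions are uniform, and that every context variable is a parent of the reward. Among $n$ records, a given context-action pair appears $n/(M_XM_{\mathcal C})$ times on average. The count bound in SR24 subtracts a term of order at least $\sqrt n$ from this mean, which is where $\epsilon$ comes from. It therefore gives no information until $n$ is of order $(M_XM_{\mathcal C})^2$. Our bound is informative at order $M_XM_{\mathcal C}$, up to a logarithm.

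Second, suppose that the log holds one toss of a fair coin, and that the learner buys another toss only if the first was tails. Conditional on a final sample size of one, the coin shows heads with certainty. So when purchases depend on the log, as in CoBA, one cannot condition on the final sample size and treat the observations as fresh draws.

### 1.2 Contributions

1. We prove the regret bound of SR24 from one tail estimate (Lemma 3.2), which serves for both context and reward variables. No lemma from earlier work on causal bandits is used, and no lower bound on a sample count is needed.
2. We strengthen the statement (Theorem 3.1). The term $\epsilon$ disappears, the constants are explicit, and the costs and the rule for choosing experiments are arbitrary.
3. We obtain the soundness theorem of SR24 from the same calculation (Section 3.2).

### 1.3 Related work

The closest work is SR24, which contains the only earlier proof of Equation 1 that we know of. That proof takes four ingredients from Subramanian and Ravindran (2022): a regret decomposition, a two-stage concentration lemma for contexts, another for rewards, and a union bound. Its displayed estimates concern the beliefs formed from the log. We keep its plan of reducing regret to errors in conditional distributions, but replace the concentration argument and analyze the beliefs formed from both datasets.

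Learning a Bayesian network with known structure has been studied by Dasgupta (1997) and, using the add-one estimator, by Bhattacharyya et al. (2020), among others. Those results concern independent, identically distributed samples. Shahverdikondori et al. (2026) obtain tight rates for expected simple regret with passive and active context selection. They analyze sequential algorithms, and their model has no graph among the context variables.

The devices we combine are classical. Replacing one conditional distribution at a time is the idea behind simulation lemmas (Kearns and Koller, 1999; Kearns and Singh, 2002). Bounding total variation by a union over subsets appears in Weissman et al. (2003). Turning a statement about a ratio into one about a linear combination is the idea of Fieller (1954). The exponential moment method is that of Chernoff (1952), and its use with adaptively chosen data is standard (Lattimore and Szepesvári, 2020). Each step is carried out in full below.

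## 2 Methodology

### 2.1 Problem formalism

#### 2.1.1 Underlying model

The setting is that of SR24. A distribution $\mathbb P$ factorizes over a known causal directed acyclic graph $\mathcal G$ with no hidden variables. The vertices are an action $X$, a reward $Y$, and a set $\mathcal C$ of context variables, divided into main variables $\mathcal C^A$ and auxiliary variables $\mathcal C^B$. All variables take finitely many values. As in the analysis of SR24, $Y\in\{0,1\}$; Section 3.1.4 covers other rewards.

We write $PA_V$ for the parents of $V$ that are context variables, and $M_{\mathcal V}$ for the number of values of a variable or set of variables $\mathcal V$, with $M_\emptyset=1$. We may assume that $M_V\ge2$ for every variable: a constant context variable can be deleted, and with only one action there is no regret.

A *CPD* is a single conditional distribution, either $\mathbb P(C\mid PA_C=\mathbf u)$ or $\mathbb P(Y\mid X=x,PA_Y=\mathbf u)$. A record $(\mathbf c,x,y)$ *visits* a CPD if it satisfies the conditioning event.

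#### 2.1.2 Protocol

The log $\mathcal D_L$ consists of $n$ independent records. In each, the context is drawn from $\mathbb P$, the action from an unknown policy $\pi(\cdot\mid\mathbf c)$, and the reward from its CPD. Put $m\triangleq\min_{x,\mathbf c}\pi(x\mid\mathbf c)$. The logging policies $\pi(x\mid\mathbf c^A)$ of SR24 are a special case, with the same $m$.

Using the log, and possibly independent randomness, the learner chooses a table $\mathbf N=(N_{x,\mathbf c^A})$ of nonnegative integers. Given $(\mathcal D_L,\mathbf N)$, the acquired dataset $\mathcal D_A$ consists of independent records, of which $N_{x,\mathbf c^A}$ have law $\mathbb P(\cdot\mid do(x),\mathbf c^A)$. Only main contexts of positive probability can be targeted.

#### 2.1.3 Objective

Let $\psi(x,\mathbf c^A)\triangleq\mathbb E[Y\mid do(x),\mathbf c^A]$. The simple regret of a learned policy $\hat\phi$ is

$$
\mathit{Regret}\triangleq\sum_{\mathbf c^A}\mathbb P(\mathbf c^A)\Big[\max_x\psi(x,\mathbf c^A)-\psi\big(\hat\phi(\mathbf c^A),\mathbf c^A\big)\Big].
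$$

#### 2.1.4 Assumptions

We use the following assumptions of SR24.

**(A1)** The only child of $X$ is $Y$, and no context variable is a descendant of $X$. No auxiliary variable confounds a main variable and $Y$; that is, none has directed paths to both that meet only at their start.

**(A2)** We have $m>0$ and $n\ge\alpha B>0$.

SR24 also assume a constant cost, which we do not need.

### 2.2 Solution approach

#### 2.2.1 Overall idea

An estimated probability is a ratio of two random counts. It exceeds a threshold $q$ exactly when the numerator minus $q$ times the denominator is positive. Apart from a constant due to the prior, this difference is a sum over records. If $q$ is above the true probability, every term has nonpositive mean. The logged terms force the exponential moment of the sum to be small, and the acquired terms cannot increase it.

#### 2.2.2 Algorithm

CoBA starts from uniform Dirichlet priors. Its final estimate of a CPD $p$ of a variable $V\in\mathcal C^B\cup\{Y\}$ is therefore

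$$
\hat p(S)=\frac{|S|+T_S}{M_V+T},\qquad S\subseteq\mathsf{val}(V).
\tag{2}
$$

Here $\mathsf{val}(V)$ is the set of values of $V$, the count $T$ is the number of records of $\mathcal D_L$ and $\mathcal D_A$ that visit $p$, and $T_S$ is the number of those with $V\in S$. The policy $\hat\phi(\mathbf c^A)$ selects an action maximizing

$$
\hat\psi(x,\mathbf c^A)\triangleq\sum_{\mathbf c^B}\hat{\mathbb P}(Y=1\mid x,\mathbf{pa}_Y)\prod_{C\in\mathcal C^B}\hat{\mathbb P}(c\mid\mathbf{pa}_C),
\tag{3}
$$

where each value $c$ and each parent value $\mathbf{pa}_V$ is read from $(\mathbf c^A,\mathbf c^B)$.

CoBA chooses $\mathbf N$ by minimizing an entropy-like function $\Upsilon$ within the budget. This choice matters only in Section 3.2.

## 3 Theoretical results

### 3.1 Regret bound

**Theorem 3.1 (Regret bound).** *Assume (A1) and (A2), and let $\mathbf N$ be chosen by any rule. For $0<\delta<1$, put $\ell\triangleq\ln(M_XM_{\mathcal C}/\delta)$. With probability at least $1-\delta$,*

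$$
\mathit{Regret}\le10\sqrt{\frac{M_{PA_Y}\,\ell}{mn}}+24\sqrt{\frac{M_{\mathcal C}\,\ell}{n}}
\le\frac{34}{\sqrt\alpha}\sqrt{\frac{M_{\mathcal C}}{mB}\ln\frac{M_XM_{\mathcal C}}{\delta}}.
$$

This implies Equation 1 whenever its denominator is positive, since $mB\ge mB-\epsilon$.

*Proof.* We bound regret by the errors in the CPDs, bound one such error, and sum.

#### 3.1.1 Expression for regret

Call an auxiliary variable *relevant* if it has a directed path to $Y$ within $\mathcal C^B\cup\{Y\}$. List the relevant variables in topological order as $C_1,\dots,C_d$, and let $\mathcal R\triangleq\{C_1,\dots,C_d,Y\}$. Every auxiliary parent of a member of $\mathcal R$ is relevant.

No $C_j$ is an ancestor of a main variable. Otherwise, take the largest such $j$. A path from $C_j$ to a main variable and a path from $C_j$ to $Y$ within $\mathcal R$ then meet only at $C_j$, contrary to (A1).

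Thus $\mathcal C^A\cup\{C_1,\dots,C_{j-1}\}$ contains the parents of $C_j$ and none of its descendants. In a Bayesian network, each variable is independent of its non-descendants given its parents (Koller and Friedman, 2009). So under $\mathbb P(\cdot\mid do(x),\mathbf c^A)$, the variables $C_1,\dots,C_d,Y$ are drawn in turn from their CPDs, and

$$
\psi(x,\mathbf c^A)=\sum_{c_1,\dots,c_d}\mathbb P(Y=1\mid x,\mathbf{pa}_Y)\prod_{j=1}^d\mathbb P(c_j\mid\mathbf{pa}_{C_j}).
\tag{4}
$$

The same formula with hats gives $\hat\psi$, because the other auxiliary variables sum out of Equation 3, children first.

Write $\|\hat p-p\|\triangleq\max_S[\hat p(S)-p(S)]$ for total variation distance. It bounds the difference between the means of any $[0,1]$-valued function under $\hat p$ and $p$. Let $\Delta_V(\mathbf u)$ be this distance for the CPD of $V$ at $PA_V=\mathbf u$, maximized over $x$ when $V=Y$.

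Replace the factors of Equation 4 by their estimates one at a time, in the order $Y,C_d,\dots,C_1$. When the factor of $V$ is replaced, the earlier variables still have their true law, and the mean reward given those variables and $V$ lies in $[0,1]$. Hence, for every $x$,

$$
|\hat\psi(x,\mathbf c^A)-\psi(x,\mathbf c^A)|\le\sum_{V\in\mathcal R}\sum_{\mathbf u}\mathbb P(PA_V=\mathbf u\mid\mathbf c^A)\,\Delta_V(\mathbf u).
$$

An action maximizing $\hat\psi$ loses at most twice the right side. Averaging over $\mathbf c^A$, and writing $P_V(\mathbf u)\triangleq\mathbb P(PA_V=\mathbf u)$, gives

$$
\mathit{Regret}\le2\sum_{V\in\mathcal R}\sum_{\mathbf u}P_V(\mathbf u)\,\Delta_V(\mathbf u).
\tag{5}
$$

#### 3.1.2 Expression for the error in one CPD

**Lemma 3.2 (Tail bound).** *Let $p$ be a CPD of $V\in\mathcal R$ that a logged record visits with probability $w$. For every $t>0$,*

$$
\Pr\big(\|\hat p-p\|>t\big)\le\exp\big(M_V-nwt^2/4\big).
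$$

*Proof of the lemma.* Fix $S\subseteq\mathsf{val}(V)$ and put $q=p(S)+t$. We bound $\Pr(\hat p(S)>q)$, so we may assume $q<1$, and hence $t<1$. Give record $i$ the score

$$
Z_i\triangleq\mathbf 1\{\text{record }i\text{ visits }p\}\,\big(\mathbf 1\{V\in S\text{ in record }i\}-q\big)\in[-1,1].
$$

By Equation 2, $\hat p(S)>q$ implies $\sum_iZ_i=T_S-qT>-|S|$.

Consider a logged record, or a record drawn from $\mathbb P(\cdot\mid do(x),\mathbf c^A)$, and let $w_i$ be its probability of visiting $p$. Given a visit, $V$ has law $p$; for the second kind of record this was shown in Section 3.1.1. So $\mathbb EZ_i=-w_it$ and $\mathbb EZ_i^2\le w_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\mathbb E\,e^{tZ_i/2}\le1-w_it^2/4\le e^{-w_it^2/4}.
\tag{6}
$$

Given $(\mathcal D_L,\mathbf N)$, the acquired records are independent, so the product of their factors $e^{tZ_i/2}$ has conditional mean at most $1$. The $n$ logged records are independent and have $w_i=w$. Therefore $\mathbb E\exp(\frac t2\sum_iZ_i)\le e^{-nwt^2/4}$, and Markov's inequality gives

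$$
\Pr\big(\hat p(S)>p(S)+t\big)\le e^{|S|/2}\,e^{-nwt^2/4}.
$$

Sum over $S$, using $\sum_Se^{|S|/2}=(1+\sqrt e)^{M_V}\le e^{M_V}$. ∎

#### 3.1.3 Final bound

The set $\{C_j\}\cup PA_{C_j}$ omits $C_{j+1},\dots,C_d$, each of which has at least two values. Hence

$$
M_{C_j}M_{PA_{C_j}}\le2^{j-d}M_{\mathcal C}.
\tag{7}
$$

In particular, the variables in $\mathcal R$ have at most $M_XM_{\mathcal C}+M_{\mathcal C}\le2M_XM_{\mathcal C}$ CPDs in total.

Apply Lemma 3.2 to each of these CPDs with $w>0$, taking $t^2=12M_V\ell/(nw)$. Since $\ell\ge\ln2>1/2$ and $M_V\ge2$, each failure probability is at most

$$
e^{M_V(1-3\ell)}\le e^{-2\ell}\le\frac{\delta}{2M_XM_{\mathcal C}}.
$$

A context CPD has $w=P_{C_j}(\mathbf u)$, and a reward CPD has $w\ge mP_Y(\mathbf u)$. So with probability at least $1-\delta$, for all $j$ and $\mathbf u$,

$$
P_Y(\mathbf u)\Delta_Y(\mathbf u)^2\le\frac{24\ell}{mn},
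\qquad
P_{C_j}(\mathbf u)\Delta_{C_j}(\mathbf u)^2\le\frac{12M_{C_j}\ell}{n}.
\tag{8}
$$

Parent values of probability zero satisfy these inequalities trivially.

By the Cauchy–Schwarz inequality, $\sum_{\mathbf u}P_V\Delta_V\le(\sum_{\mathbf u}P_V\Delta_V^2)^{1/2}$. Equations 5, 7 and 8 now give

$$
\mathit{Regret}\le2\sqrt{\frac{24M_{PA_Y}\ell}{mn}}+2\sqrt{\frac{12M_{\mathcal C}\ell}{n}}\,\sum_{j=1}^d2^{(j-d)/2}.
$$

The geometric sum is below $2+\sqrt2$. Since $2\sqrt{24}<10$ and $2\sqrt{12}\,(2+\sqrt2)<24$, the first inequality of Theorem 3.1 follows. The second follows from $M_{PA_Y}\le M_{\mathcal C}$, $m\le1$ and $n\ge\alpha B$. ∎

#### 3.1.4 Discussion

The proof in SR24 tracks four families of failure events: small counts and large errors, each for contexts and for rewards. The proof above has one family. Rarely visited and unvisited CPDs need no separate treatment, because Equation 6 already averages over whether a visit occurs. The prior enters only through the term $|S|$, and the acquired data only through a factor of at most $1$.

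Substituting Equation 8 directly into Equation 5 gives a distribution-dependent bound on the same event:

$$
\mathit{Regret}\le10\sqrt{\frac{\ell}{mn}}\sum_{\mathbf u}\sqrt{P_Y(\mathbf u)}
+7\sum_{j=1}^d\sqrt{\frac{M_{C_j}\ell}{n}}\sum_{\mathbf u}\sqrt{P_{C_j}(\mathbf u)}.
$$

This is the counterpart of Equation 7 of SR24. The same sum of square roots appears in the passive rate of Shahverdikondori et al. (2026).

If $Y$ takes finitely many values in $[0,1]$, replace the probability of $Y=1$ in Equations 3 and 4 by the conditional mean. The proof is otherwise unchanged, and the constant $10$ becomes $7\sqrt{M_Y}$.

### 3.2 Soundness

Under (A2), Theorem 3.1 already shows that regret vanishes as $B$ grows. SR24 also state soundness without (A2). The first paragraph of the proof below is their argument, and the second reuses Equation 6.

**Theorem 3.3 (Soundness).** *Assume (A1), and suppose that every main context has positive probability and every table has finite cost. Fix the log, which may be empty, and let $\mathbf N$ minimize $\Upsilon$ within the budget $B$. Then $\mathit{Regret}\to0$ in probability as $B\to\infty$.*

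*Proof.* Collecting terms in the definition of $\Upsilon$ (Equations 2 and 3 of SR24) gives

$$
\Upsilon(\mathbf N)=\sum_{x,\mathbf c^A}\frac{\gamma_{x,\mathbf c^A}}{1+\ln(1+N_{x,\mathbf c^A})}.
$$

Each coefficient $\gamma_{x,\mathbf c^A}$ is computed from the beliefs held before acquisition. It is a nonempty sum of products of an entropy, an estimated context probability and an estimated mean reward. These are positive because all Dirichlet parameters are positive. Every fixed table is eventually affordable, so the minimum of $\Upsilon$ tends to $0$. This forces $N_{\min}\triangleq\min_{x,\mathbf c^A}N_{x,\mathbf c^A}\to\infty$.

Now repeat the proof of Lemma 3.2, with the log and the table fixed, for a CPD $p$ of $V\in\mathcal R$ at parent value $\mathbf u$. The logged factors have product at most $e^{n/2}$. The visit probabilities of the acquired records sum to at least $N_{\min}\sum_{\mathbf c^A}\mathbb P(PA_V=\mathbf u\mid\mathbf c^A)\ge N_{\min}P_V(\mathbf u)$. Equation 6 therefore yields

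$$
\Pr\big(\|\hat p-p\|>t\big)\le\exp\big(M_V+n/2-N_{\min}P_V(\mathbf u)t^2/4\big).
$$

This tends to $0$ whenever $P_V(\mathbf u)>0$. The theorem follows from Equation 5, whose derivation did not use (A2). ∎

## 4 Discussion and conclusion

The regret bound for CoBA follows from a telescoping sum, one exponential moment and the Cauchy–Schwarz inequality. Removing the sample-count stage shortens the argument and also removes the correction term from the result.

The proof shows that the rate in Equation 1 comes from the log alone, and that every choice of experiments preserves it. The bound therefore does not explain the advantage of CoBA over other allocation rules that SR24 observe empirically. Such an explanation would need to use the negative drift of the acquired records in Equation 6, together with finite-budget information about the minimizer of $\Upsilon$.
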